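# Optimal Smoothing Parameter Selection for Core-Elements Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The core-elements method of Li, Zhang, and Meng (2024) fits an additive model from a sparse sketch of the design matrix and tunes it by a variant of generalized cross-validation (Core-GCV). Their optimality theorem concerns the minimizer of the *expected* score, which is not available from data. We prove a non-asymptotic oracle inequality for the minimizer of the observed score, over a continuum of several smoothing parameters. The hat matrices here are nonsymmetric and can have large norm. Earlier bounds for general linear smoothers are at least linear in this norm, whereas ours involves only its logarithm and the real parts of the eigenvalues. The eigenvalue term is necessary: Core-GCV can have diverging inefficiency under all conditions of the original theorem. We then introduce a trimmed criterion that needs no bound on either the norm or the eigenvalues. It has leading constant one and a remainder of optimal order, and it can target the full-sample loss using only the selected responses.

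**Keywords:** Generalized cross-validation; Non-normal matrix; Oracle inequality; Subset selection

## 1. Introduction

Nonparametric additive models (NAMs) describe a response through a sum of smooth functions and are commonly fitted by penalized regression splines (Wood 2017). On massive data, most of the effort goes into choosing the smoothing parameters. Li, Zhang, and Meng (2024), hereafter LZM, reduce this effort by retaining the largest elements in each column of the design matrix and evaluating the Core-GCV score on the rows that contain them.

Theorem 1 of LZM follows Craven and Wahba (1978) and Golub, Heath, and Wahba (1979). Under two trace conditions, it shows that minimizing the expected score asymptotically minimizes the expected loss on the selected rows. It gives no rate and does not cover the parameter returned by the algorithm. Its full-sample version, their Remark 1, uses a score involving every response.

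Data-driven selection has been studied extensively for other smoothers. Results are available for ridge regression and ordered families (Li 1986; Kneip 1994; Bellec and Yang 2019), discrete families (Li 1987; Arlot and Bach 2009), and adaptive smoothing splines (Kim and Huo 2014). The closest results concern a finite family $\Lambda$ of arbitrary matrices with spectral norm at most $K$, under Gaussian noise. Bellec (2018) obtains a remainder proportional to $K^2\log|\Lambda|$. For Mallows' criterion, Cauchois, Ali, and Duchi (2021) obtain a bound in expectation whose norm-dependent term is at least $K\log|\Lambda|$. Baraud, Giraud, and Huet (2014) require no norm bound, but their inequality loses a multiplicative factor and so does not give asymptotic optimality.

These results leave the core-elements problem open. Its hat matrices form a continuum, are neither symmetric nor ordered, and need not have bounded norm. Even for linear B-splines, the norm of the full-sample hat matrix diverges as the selected fraction of rows tends to zero.

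**Major contributions.** *First, we prove that the data-driven Core-GCV choice is optimal in realized loss* (Theorem 1 and Corollary 1). The norm enters only through $\log K$, and errors with only a finite variance are allowed. *Second, we remove all bounds on the hat matrices by trimming their degrees of freedom* (Theorem 2). This result holds for any quadratic loss, including the full-sample loss. *Third, we give lower bounds.* The eigenvalue requirement for Core-GCV is sharp up to logarithmic factors (Theorem 3), and no estimator improves the order of the trimmed criterion's remainder (Proposition 2).

Section 2 sets up the problem and Section 3 introduces the trimmed criterion. Section 4 states the results, which are proved in the Appendix.

## 2. Background

We write $\|\cdot\|$, $\|\cdot\|_2$, and $\|\cdot\|_F$ for the Euclidean, spectral, and Frobenius norms. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

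### 2.1. Nonparametric Additive Model

As in LZM, the basis expansion gives
$$
\boldsymbol y=\mathbf X\boldsymbol\beta+\boldsymbol\varepsilon ,
$$
where $\mathbf X\in\mathbb R^{n\times d}$ is treated as fixed, and the errors are independent with mean zero and variance $\sigma^2$. The penalty is $\mathbf S_{\boldsymbol\lambda}=\sum_{j=1}^k\lambda_j\mathbf S_j$, with each $\mathbf S_j$ positive semidefinite. For $p$ main effects with $q$ basis functions each, $k=p$ and $d=pq$. We also allow overlapping penalties, as in tensor product smooths.

We describe the tails of the errors by two numbers, $\tau$ and $\eta$.

**(N)** $\varepsilon_i=\sigma(\xi_i+e_i)$. The $\xi_i$ are independent and centered, with unit variance and $\mathbb E\exp(\xi_i^2/\tau^2)\le2$. The $e_i$ are independent and centered, with variance at most $\eta^2$. The two sequences may depend on each other.

Sub-Gaussian errors have $\eta=0$. Any iid errors with finite variance also satisfy (N). Indeed, truncate $x=\varepsilon_i/\sigma$ at a large level $u$, then center and normalize to obtain $\xi_i$. This gives $\tau=O(u)$ and $\eta^2\le4\,\mathbb E[x^2\mathbf 1\{|x|>u\}]$.

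### 2.2. Core-Elements GCV

The sketch $\mathbf X^*$ keeps the $r$ elements of largest magnitude in each column of $\mathbf X$. Restricting $\mathbf X^*,\mathbf X,\boldsymbol y$ to the $r_s$ nonzero rows of the sketch gives $\mathbf X_s^*,\mathbf X_s,\boldsymbol y_s$. Put $\mathbf M=\mathbf X_s^{*\top}\mathbf X_s$, and let $\Lambda\subset[0,\infty)^k$ be any deterministic set on which $\mathbf M+\mathbf S_{\boldsymbol\lambda}$ is invertible. The estimator, hat matrix, score, and loss are
$$
\widetilde{\boldsymbol\beta}_{\boldsymbol\lambda}=(\mathbf M+\mathbf S_{\boldsymbol\lambda})^{-1}\mathbf X_s^{*\top}\boldsymbol y_s,\qquad
\mathbf H^*_{\boldsymbol\lambda}=\mathbf X_s(\mathbf M+\mathbf S_{\boldsymbol\lambda})^{-1}\mathbf X_s^{*\top},
$$
$$
\mathcal V_s(\boldsymbol\lambda)=\frac{r_s\|\boldsymbol y_s-\mathbf X_s\widetilde{\boldsymbol\beta}_{\boldsymbol\lambda}\|^2}{[r_s-\operatorname{Tr}\mathbf H^*_{\boldsymbol\lambda}]^2},\qquad
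\mathcal L_s(\boldsymbol\lambda)=\frac{\|\mathbf X_s(\widetilde{\boldsymbol\beta}_{\boldsymbol\lambda}-\boldsymbol\beta)\|^2}{r_s}.
$$
The score is $+\infty$ when its denominator vanishes.

Let $\mathcal R^*=\inf_\Lambda\mathbb E\mathcal L_s$, and let $\bar{\boldsymbol\lambda}$ minimize $\mathbb E\mathcal V_s$. Theorem 1 of LZM gives $I^*=\mathbb E\mathcal L_s(\bar{\boldsymbol\lambda})/\mathcal R^*\to1$ when the budget $s=rd$ satisfies $q=o(s)$ and
$$
\text{(i)}\ \ \frac{\operatorname{Tr}\mathbf H^*_{\boldsymbol\lambda}}{r_s}\to0,\qquad
\text{(ii)}\ \ \frac{(\operatorname{Tr}\mathbf H^*_{\boldsymbol\lambda})^2}{r_s\|\mathbf H^*_{\boldsymbol\lambda}\|_F^2}\to0 .
$$
We reserve $\widetilde{\boldsymbol\lambda}$ for a minimizer of $\mathcal V_s$ itself.

## 3. Method

**Trimmed degrees of freedom.** A few large singular values can dominate the trace of a hat matrix. If the data are nearly orthogonal to the corresponding directions, the trace then misrepresents the fit. We therefore discard these directions. For a square matrix with singular value decomposition $\mathbf B=\sum_i s_i\boldsymbol u_i\boldsymbol w_i^\top$, $s_1\ge s_2\ge\cdots$, define
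$$
\operatorname{Tr}_m\mathbf B=\sum_{i>m}s_i\,\boldsymbol u_i^\top\boldsymbol w_i,\qquad
f_m(\mathbf B)=\Big(\sum_{i>m}s_i^2\Big)^{1/2}.
$$
Ties may be broken arbitrarily.

**Trimmed criterion.** For a fixed positive semidefinite $\mathbf G$, consider the loss
$$
\mathcal L_G(\boldsymbol\lambda)=(\widetilde{\boldsymbol\beta}_{\boldsymbol\lambda}-\boldsymbol\beta)^\top\mathbf G(\widetilde{\boldsymbol\beta}_{\boldsymbol\lambda}-\boldsymbol\beta).
$$
The choices $\mathbf G=\mathbf X_s^\top\mathbf X_s/r_s$, $\mathbf X^\top\mathbf X/n$, and $\mathbf I$ give the local loss $\mathcal L_s$, the full-sample loss, and the coefficient error.

Suppose $\mathbf X_s$ has full column rank and $r_s\ge2d$. Let $\check{\boldsymbol\beta}$ be the least squares estimate from $(\mathbf X_s,\boldsymbol y_s)$, and let $\hat\sigma^2=\|\boldsymbol y_s-\mathbf X_s\check{\boldsymbol\beta}\|^2/(r_s-d)$. With $\mathbf F_G=\mathbf X_s(\mathbf X_s^\top\mathbf X_s)^{-1}\mathbf G$, we minimize
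$$
\mathcal U_G(\boldsymbol\lambda)=(\widetilde{\boldsymbol\beta}_{\boldsymbol\lambda}-\check{\boldsymbol\beta})^\top\mathbf G(\widetilde{\boldsymbol\beta}_{\boldsymbol\lambda}-\check{\boldsymbol\beta})
+2\hat\sigma^2\operatorname{Tr}_m\!\big[\mathbf F_G(\mathbf M+\mathbf S_{\boldsymbol\lambda})^{-1}\mathbf X_s^{*\top}\big].\tag{1}
$$
For $m=0$, this is the criterion of Mallows (1973), extended to other quadratic losses as in Sugiyama and Ogawa (2001) and Eldar (2009). The new ingredient is the trimming.

**Computational cost.** The matrix in brackets acts on the span of the columns of $\mathbf X_s$ and $\mathbf X_s^*$, which has dimension at most $2d$. Given $\mathbf G$ and one factorization costing $O(r_sd^2)$, each evaluation of (1) costs $O(d^3)$. The matrix $\mathbf X^\top\mathbf X/n$ uses no responses and is formed once. For rows of bounded sparsity, this takes $O(\operatorname{nnz}(\mathbf X)+d^2)$ time.

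## 4. Theoretical Results

In Theorems 1 and 2 we assume (N) and take any integer $m$ with
$$
C_0\tau^4k\log(2d)\le m\le d,\tag{2}
$$
where $C_0$ is a sufficiently large absolute constant. The exceptional probability is
$$
\pi_m=C\exp(-cm/\tau^4)+C\eta^2d/m .
$$

### 4.1. Optimality of Core-Elements GCV

We first note that the original conclusion holds with a rate and without the trace conditions.

**Proposition 1.** *Suppose $d<r_s$ and $\delta=\sqrt{1-d/r_s}-2\sqrt{d\mathcal R^*/(r_s\sigma^2)}>0$. Then $\mathbb E\mathcal L_s(\bar{\boldsymbol\lambda})\le\delta^{-2}\mathcal R^*$.*

For the observed score, let $K\ge1$ and $\rho\ge1$ be such that, for every $\boldsymbol\lambda\in\Lambda$,
$$
\|\mathbf H^*_{\boldsymbol\lambda}\|_2\le K,\qquad |\operatorname{Re}\theta|\le\rho\ \text{ for each eigenvalue }\theta\text{ of }\mathbf H^*_{\boldsymbol\lambda}.
$$

**Theorem 1.** *Put $D=m\log(eK)$, $\gamma=(d+\rho D)/r_s$, and $\vartheta(\boldsymbol\lambda)=\gamma+\sqrt{\gamma\mathcal L_s(\boldsymbol\lambda)/\sigma^2}$. With probability at least $1-\pi_m$, all $\boldsymbol\lambda,\boldsymbol\lambda'\in\Lambda$ with $\mathcal V_s(\boldsymbol\lambda)\le\mathcal V_s(\boldsymbol\lambda')$ and $\vartheta(\boldsymbol\lambda')\le c$ satisfy*
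$$
\mathcal L_s(\boldsymbol\lambda)\le[1+C\vartheta(\boldsymbol\lambda')]\,\mathcal L_s(\boldsymbol\lambda')
+C\sigma\sqrt{\frac{D\,\mathcal L_s(\boldsymbol\lambda')}{r_s}}+C\sigma^2\frac{\rho D}{r_s}.\tag{3}
$$

Here $m$ appears only in the analysis; the procedure is that of LZM. The comparator $\boldsymbol\lambda'$ may depend on the data, so (3) compares $\widetilde{\boldsymbol\lambda}$ with the best realized loss.

**Corollary 1.** *Suppose $d/r_s\to0$ and $\pi_m\to0$. If $\mathcal L^*=\inf_\Lambda\mathcal L_s$ satisfies $\mathcal L^*=O_P(\sigma^2)$ and $\sigma^2\rho D/r_s=o_P(\mathcal L^*)$, then*
$$
\mathcal L_s(\widetilde{\boldsymbol\lambda})/\mathcal L^*\to1\quad\text{in probability}.
$$
*If these two conditions hold for $\mathcal R^*$ in place of $\mathcal L^*$, then $\mathbb E[\mathcal L_s(\widetilde{\boldsymbol\lambda})\mathbf 1_\Omega]\le(1+o(1))\mathcal R^*$ for events $\Omega$ whose probability tends to one.*

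**Remark 1.** Fix $k$ and the law of iid errors, and let $d\to\infty$. The truncation in Section 2.1 shows that (2) and $\pi_m\to0$ can be met as follows.

| Errors | Truncation level | Order of $m$ |
|---|---|---|
| Sub-Gaussian | none | $\log d$ |
| Finite moment of order $\alpha>2$ | $d^{1/(\alpha+2)}$ | $d^{4/(\alpha+2)}\log d$ |
| Finite variance | $\log d$ | $\eta d+\log^5d=o(d)$ |

The quantities $\rho$ and $K$ can be controlled by one check that does not involve the penalties.

**Corollary 2.** *If $(\mathbf M+\mathbf M^\top)/2\succeq\mu\mathbf I$ with $\mu>0$, then Theorem 1 holds on $\Lambda=[0,\infty)^k$ with $\rho=1$ and $K=\max\{1,\|\mathbf X_s\|_2\|\mathbf X_s^*\|_2/\mu\}$.*

**Remark 2.** Consider one covariate and linear B-splines on arbitrary knots covering the data. Suppose each basis function is at least $3/4$ at $r$ or more observations. Then the columns select disjoint rows, so $r_s=rq$.

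The diagonal of $\mathbf M$ is at least $9r/16$, while its off-diagonal row and column sums are at most $3r/16$ and $6r/16$. Gershgorin's theorem gives $\mu=9r/32$. Also $\|\mathbf X^*_s\|_2^2\le r$ and $\|\mathbf X_s\|_2^2\le3r/2$. Hence Theorem 1 applies with $\rho=1$ and $K=5$, however large $n$ is.

**Remark 3.** The proof of Theorem 1 applies unchanged to $(\mathbf X,\mathbf X^*,\boldsymbol y,n)$. It therefore covers the full-sample score and loss in Remark 1 of LZM, with the same $\rho$. In the setting of Remark 2, the full-sample hat matrix at $\lambda=0$ maps the indicator of the selected rows to $\mathbf 1_n$. Its norm is thus at least $\sqrt{n/r_s}$. Our bound nevertheless involves only $\log K=O(\log n)$, because $\|\mathbf X\|_2^2\le n$.

### 4.2. Guarantee for the Trimmed Criterion

**Theorem 2.** *Suppose $\mathbf X_s$ has full column rank and $r_s\ge2d$. Let $w$ be the largest eigenvalue of $(\mathbf X_s^\top\mathbf X_s)^{-1}\mathbf G$. With probability at least $1-\pi_m$, all $\boldsymbol\lambda,\boldsymbol\lambda'\in\Lambda$ with $\mathcal U_G(\boldsymbol\lambda)\le\mathcal U_G(\boldsymbol\lambda')$ satisfy*
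$$
\sqrt{\mathcal L_G(\boldsymbol\lambda)}\le\sqrt{\mathcal L_G(\boldsymbol\lambda')}+114\,\sigma\sqrt{mw}.\tag{4}
$$

Neither $\rho$ nor $K$ appears. In particular, $\Lambda$ may contain every parameter at which the estimator is defined, including those arbitrarily close to a singularity. A minimizer of (1) is asymptotically optimal whenever $\pi_m\to0$ and $\sigma^2mw=o_P(\inf_\Lambda\mathcal L_G)$.

For the local loss, $w=1/r_s$. For the full-sample loss in Remark 2, $w=O(1/r_s)$ if each basis function is nonzero at $O(n/q)$ observations. Indeed, in that case $\mathbf X_s^\top\mathbf X_s\succeq(\mu^2/r)\mathbf I$ and $\|\mathbf G\|_2=O(1/q)$.

### 4.3. Lower Bounds

For Gaussian errors and fixed $k$, Corollary 1 requires $r_s\mathcal L^*/\sigma^2\gg\rho\log d\,\log(eK)$. Core-GCV can fail as soon as $r_s\mathcal L^*/\sigma^2\ll\rho$.

**Theorem 3.** *Let the errors be Gaussian, $k=1$, $\boldsymbol\beta=\mathbf 0$, and $\Lambda=[0,1]$. Let $J,d_0\to\infty$ be integers with $d_0=o(J)$. There are designs with $d=6J+d_0$, and diagonal penalties, whose core-elements sketches with $r=J^5$ have the following properties.*

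*(a) The matrix $\mathbf M+\mathbf S_\lambda$ is invertible for all $\lambda\ge0$, and the smallest admissible $\rho$ and $K$ are of order $J$.*

*(b) Conditions (i) and (ii) hold uniformly in $\lambda$, and $I^*\to1$.*

*(c) The ratio $r_s\mathcal L^*/(\sigma^2d_0)$ tends to one in probability, but $r_s\mathcal L_s(\widetilde\lambda)/(\sigma^2J)$ is bounded away from zero in probability.*

*Consequently, $\mathcal L_s(\widetilde\lambda)/\mathcal L^*\to\infty$ in probability.*

On the same designs, Theorem 2 makes the trimmed criterion optimal whenever $\log J\ll m\ll d_0$.

For Gaussian errors and the smallest $m$ in (2), the remainder in (4) for the local loss has order $\sigma\sqrt{k\log d/r_s}$. The next result shows that this order is unavoidable for even $k\le\sqrt d$.

**Proposition 2.** *Let the errors be Gaussian, $k$ even, $J\ge2^{12}$, $d=kJ/2$, and $r\ge2$. There are a design and $k$ penalties, with $\Lambda=[0,\infty)^k$, for which the following holds. For every estimator there is a $\boldsymbol\beta$ such that $\mathcal R^*\le\sigma^2k/r_s$, while the estimator's local loss is at least $\sigma^2k\log J/(32r_s)$ with probability at least $1/2$.*

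## 5. Concluding Remarks

Optimality of the expected Core-GCV score does not imply optimality of the selected fit. Up to logarithmic factors, the additional requirement is that $r_s\mathcal L^*/\sigma^2$ dominate the real parts of the eigenvalues of the hat matrices. Trimming removes this requirement and extends the guarantee to the full-sample loss.

Three limitations remain. Our bounds hold with high probability and do not control the loss on the exceptional event. We have not determined whether the factor $\log K$ in (3) is necessary. Finally, the designs in Theorem 3 are specially constructed, so they show that the hypotheses of LZM are insufficient, not that a standard spline basis fails.

## Appendix: Proofs

We rescale so that $\sigma=1$, write $N=r_s$, and drop boldface. The vector $\varepsilon$ is restricted to the selected rows.

### A.1. Tools

We use three known results.

**Concentration** (Rudelson and Vershynin 2013). For a fixed matrix $A$ and $x>0$,
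$$
\mathbb P(|\xi^\top A\xi-\operatorname{Tr}A|>x)\le2\exp\Big[-c\min\Big(\frac{x^2}{\tau^4\|A\|_F^2},\frac{x}{\tau^2\|A\|_2}\Big)\Big].
$$
We also use the standard bound $\mathbb P(|a^\top\xi|>x\|a\|)\le2e^{-cx^2/\tau^2}$. Note that $\tau\ge1$.

**Sign patterns** (Warren 1968; Goldberg and Jerrum 1995). A list of $L$ real polynomials of degree at most $g$ in $v$ variables has at most $(8egL)^v$ sign patterns in $\{-,0,+\}^L$. Counting arguments of this kind have been used for tuning regression penalties by Balcan et al. (2022).

**Weyl's inequality** (Weyl 1949). If $B$ has eigenvalues $\theta_i$ and singular values $s_i$, then $\sum_i\log(1+t^2|\theta_i|^2)\le\sum_i\log(1+t^2s_i^2)$.

For $t>0$, put $R=(I+t^2BB^\top)^{-1}$ and $x_i=ts_i$. Since $t\operatorname{Tr}(RB)=\sum_i u_i^\top w_i\,x_i/(1+x_i^2)$, we have
$$
t\,|\operatorname{Tr}(RB)-\operatorname{Tr}_mB|\le\sum_{i\le m}\frac{x_i}{1+x_i^2}+\sum_{i>m}\frac{x_i^3}{1+x_i^2}\le\frac{m+t^2f_m(B)^2}{2}.\tag{5}
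$$

Let $P$ be a fixed orthogonal projection of rank $N'\ge d$. Concentration and Markov's inequality give, with probability at least $1-\pi_m$,
$$
\big|\|P\xi\|^2-N'\big|\le\sqrt{N'm},\qquad\|Pe\|^2\le N'm/d .
$$
Expanding the square and using $m\le d\le N'$ yields
$$
\big|\|P\varepsilon\|^2/N'-1\big|\le5\sqrt{m/d}.\tag{6}
$$

### A.2. A Self-Normalized Inequality

**Lemma 1.** *Let $F$ be a fixed $N\times d$ matrix whose columns lie in the column space of $X_s$. Put $B_\lambda=F(M+S_\lambda)^{-1}X_s^{*\top}$ and $v_\lambda=F(\widetilde\beta_\lambda-\beta)$. Under (N) and (2), with probability at least $1-\pi_m$, every $\lambda\in\Lambda$ satisfies*
$$
|\varepsilon^\top v_\lambda-\operatorname{Tr}_mB_\lambda|\le7\sqrt m\,\|v_\lambda\|,\qquad
f_m(B_\lambda)\le2\|v_\lambda\|,\qquad
|\varepsilon^\top v_\lambda|\le3\sqrt d\,\|v_\lambda\|.
$$

*Proof.* Use orthonormal coordinates on the span of the columns of $X_s$ and $X_s^*$, which has dimension $h\le2d$. This preserves the trimmed trace and $f_m$. Let $z,\zeta,e'$ be the projections of $\varepsilon,\xi,e$, so that $z=\zeta+e'$. The concentration inequalities hold for $\zeta$. Suppressing $\lambda$,
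$$
v=Bz+b,\qquad b=-F(M+S_\lambda)^{-1}S_\lambda\beta .
$$

*Step 1: a bounded family.* For $t>0$ and $R$ as above, define
$$
A_1=tRB,\quad A_2=I-R,\quad A_3=t^2B^\top RB,\quad a_1=tRb,\quad a_2=t^2B^\top Rb .
$$
Put $\nu=\operatorname{Tr}A_2=\operatorname{Tr}A_3=\sum_ix_i^2/(1+x_i^2)$ and $\chi=t\|R^{1/2}b\|$. The singular value decomposition gives
$$
\|A_j\|_2\le1,\quad\|A_j\|_F^2\le\nu,\quad A_1^\top A_1\preceq A_3,\quad A_1A_1^\top\preceq A_2,\quad\|a_j\|\le\chi.\tag{7}
$$
Let $\mathcal T$ be the set of $(\lambda,t)\in\Lambda\times(0,\infty)$ with $\nu\le m$. Write $\bar a_j=a_j/\|a_j\|$, with $\bar a_j=0$ if $a_j=0$.

*Step 2: uniform concentration.* Let $\Delta=\det(M+S_\lambda)$. By Cramer's rule, the entries of $\Delta B$ and $\Delta b$ are polynomials in $\lambda$ of degree at most $d$. Hence the entries of the $A_j$ and $a_j$ are ratios of polynomials in $(\lambda,t)$ of degree at most $h(2d+2)\le8d^2$. Their common denominator is $\det(\Delta^2I+t^2\Delta^2BB^\top)>0$.

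Place a grid of spacing $1/(32h^2)$ on $[-1,1]$. Call two points of $\mathcal T$ equivalent if each entry of the $A_j$ and $\bar a_j$ compares in the same way with every grid point. For a normalized vector with numerators $p_i$, the comparison with $x$ is determined by the signs of $p_i$ and $p_i^2-x^2\sum_lp_l^2$. All comparisons are thus determined by the signs of at most $Cd^4$ polynomials of degree at most $16d^2$. So there are at most $(Cd^6)^{k+1}$ classes.

Choose one representative from each class. By (2), (7), a union bound, and Markov's inequality, with probability at least $1-\pi_m$ we have
$$
\|\zeta\|^2\le2h+m,\qquad\|e'\|\le\sqrt m/8,
$$
and at every representative $|\zeta^\top A_j\zeta-\operatorname{Tr}A_j|\le m/8$ and $|\bar a_j^\top\zeta|\le\sqrt m/8$.

Within a class, the matrices differ by at most $1/(32h)$ in spectral norm, and the normalized vectors by at most $1/(32h^{3/2})$. Therefore, throughout $\mathcal T$,
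$$
|\zeta^\top A_j\zeta-\operatorname{Tr}A_j|\le m/4,\qquad|a_j^\top\zeta|\le\sqrt m\,\|a_j\|/4.\tag{8}
$$
By (7), (8), and $A_2^2\preceq A_2$, the vectors $A_1\zeta$, $A_1^\top\zeta$, and $A_2\zeta$ have squared norm at most $5m/4$. Substituting $z=\zeta+e'$ gives
$$
|z^\top A_1z-\operatorname{Tr}A_1|\le m,\qquad\|A_2z\|\le\tfrac54\sqrt m,\qquad|a_1^\top z|\le\tfrac12\sqrt m\,\|a_1\|.\tag{9}
$$
Also $\|z\|\le3\sqrt d$, which proves the third assertion.

*Step 3: rank greater than $m$.* As $t$ increases, $\nu$ moves continuously from $0$ toward $\operatorname{rank}B$. Choose $t$ with $\nu=m$. By (8),
$$
\|tR^{1/2}(B\zeta+b)\|^2=\zeta^\top A_3\zeta+2a_2^\top\zeta+\chi^2\ge\tfrac34m-\tfrac12\chi\sqrt m+\chi^2\ge\tfrac12(m+\chi^2).
$$
Both $R^{1/2}$ and $tR^{1/2}B$ are contractions, so
$$
t\|v\|\ge\sqrt{(m+\chi^2)/2}-\sqrt m/8\ge\tfrac12\sqrt{m+\chi^2}.\tag{10}
$$
The identity $\nu=m$ also gives
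$$
t^2f_m(B)^2\le(1+x_{m+1}^2)\sum_{i>m}\frac{x_i^2}{1+x_i^2}=(1+x_{m+1}^2)\sum_{i\le m}\frac1{1+x_i^2}\le m.\tag{11}
$$
Together, (10) and (11) prove the second assertion.

For the first, write $tz^\top v=z^\top A_1z+a_1^\top z+t(A_2z)^\top v$. Then (5) and (9)–(11) yield
$$
t\,|z^\top v-\operatorname{Tr}_mB|\le2m+\tfrac12\chi\sqrt m+\tfrac54\sqrt m\,t\|v\|\le7\sqrt m\,t\|v\|.
$$

*Step 4: rank at most $m$.* Now $\operatorname{Tr}_mB=f_m(B)=0$, and (9) holds for every $t$. As $t\to\infty$, $R$ tends to the projection $\Pi$ onto the orthogonal complement of the range of $B$. Since $\Pi b=\Pi v$, (9) gives $|z^\top\Pi v|\le\frac12\sqrt m\|v\|$ and $\|(I-\Pi)z\|\le\frac54\sqrt m$. Thus $|z^\top v|\le2\sqrt m\|v\|$. ∎

### A.3. Comparing the Two Traces

The immediate bound on $|\operatorname{Tr}B-\operatorname{Tr}_mB|$ is $mK$. A determinant argument makes the dependence on $K$ logarithmic.

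**Lemma 2.** *Let $B$ be a real square matrix with $\|B\|_2\le K$ and $|\operatorname{Re}\theta|\le\rho$ for every eigenvalue $\theta$, where $K,\rho\ge1$. With $D=m\log(eK)$,*
$$
|\operatorname{Tr}B-\operatorname{Tr}_mB|\le8\rho D+7\sqrt D\,f_m(B).
$$

*Proof.* Let $0<t\le1/(2\rho)$ and $\Psi=\log\det(I+t^2BB^\top)$. The matrix $(I-tB)(I-tB)^\top=R^{-1}-t(B+B^\top)$ is positive definite. Concavity of $\log\det$ gives
$$
\log|\det(I-tB)|\le\Psi/2-t\operatorname{Tr}(RB).
$$
For an eigenvalue $\theta$, the number $x=t\operatorname{Re}\theta$ lies in $[-\frac12,\frac12]$. Hence
$$
\log|1-t\theta|\ge\log(1-x)\ge-x-x^2\ge-x-\tfrac54\log(1+t^2|\theta|^2).
$$
Summing and applying Weyl's inequality gives $\log|\det(I-tB)|\ge-t\operatorname{Tr}B-\frac54\Psi$. Combining the two bounds, and repeating them for $-B$, we obtain
$$
|\operatorname{Tr}B-\operatorname{Tr}(RB)|\le2\Psi/t .
$$
Write $f=f_m(B)$. Since $\Psi\le m\log(1+K^2/4)+t^2f^2$, inequality (5) gives
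$$
|\operatorname{Tr}B-\operatorname{Tr}_mB|\le4D/t+\tfrac52tf^2 .
$$
Take $t=(2\rho+f/\sqrt D)^{-1}$. ∎

### A.4. Proofs for Section 4.1

Write $T=\operatorname{Tr}H^*_\lambda$, $a=T/N$, $v=X_s(\widetilde\beta_\lambda-\beta)$, $\ell=\|v\|^2$, $g=\varepsilon^\top v$, and $W=\|\varepsilon\|^2$. Direct expansion gives
$$
\Phi(\lambda):=N\mathcal V_s(\lambda)-W=\frac{\ell-2(g-aW)-a^2W}{(1-a)^2}.\tag{12}
$$

**Proof of Proposition 1.** We have $\mathbb E\Phi=(\mathbb E\ell-T^2/N)/(1-a)^2$. Since $H_\lambda^*$ has rank at most $d$, $T^2\le d\|H^*_\lambda\|_F^2\le d\,\mathbb E\ell$. In particular, $|a|\le u:=\sqrt{d\,\mathbb E\ell}/N$.

Let $\bar u$ be the value of $u$ at $\bar\lambda$. Comparison with any $\lambda$ for which $u<1$ yields
$$
\sqrt{1-d/N}\,\frac{\bar u}{1+\bar u}\le\frac u{1-u},\qquad\text{so}\qquad\bar u\,\big(\sqrt{1-d/N}-2u\big)\le u .
$$
Let $u$ tend to its infimum $\sqrt{d\mathcal R^*/N}$. ∎

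**Proof of Theorem 1.** We may assume $\gamma\le c$, since otherwise there is nothing to prove. Work on the events of Lemma 1 with $F=X_s$ and of (6) with $P=I$. Put $u=\sqrt\ell+\sqrt{\rho D}$. Lemmas 1 and 2 give, for every $\lambda$,
$$
|g-T|\le21\sqrt{D\ell}+8\rho D,\qquad|g|\le3\sqrt{d\ell},\qquad|a|\le C\sqrt{\gamma/N}\,u.\tag{13}
$$
By (6),
$$
|aW-T|\le5\sqrt{m/d}\,|T|\le15\sqrt{m\ell}+5|g-T|,\qquad a^2W\le6Na^2\le C\gamma u^2 .
$$
Substituting in (12), whenever $a\ne1$,
$$
|(1-a)^2\Phi-\ell|\le C(\sqrt{D\ell}+\rho D+\gamma\ell).\tag{14}
$$

Use primes for values at $\lambda'$ and let $\vartheta=\vartheta(\lambda')$. Since $\sqrt{\gamma/N}\,u'\le\vartheta$, we have $|a'|\le C\vartheta\le\frac12$ when $c$ is small. Thus $\Phi\le\Phi'\le Cu'^2$, and in particular $a\neq1$.

On the other hand, (14) gives $(1-a)^2\Phi\ge\ell/2-C\rho D$. Combining these bounds with (13),
$$
u\le Cu'(1+|a|)\le Cu'+C\vartheta u .
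$$
For small $c$, this implies $u\le Cu'$, and hence $|a|\le C\vartheta\le\frac12$.

Now (14) shows that both $|\Phi-\ell|$ and $|\Phi'-\ell'|$ are at most
$$
C(\vartheta u'^2+\sqrt D\,u'+\rho D)\le C(\vartheta\ell'+\sqrt{D\ell'}+\rho D).
$$
Use $\Phi\le\Phi'$ and divide by $N$ to obtain (3). ∎

**Proof of Corollary 1.** In both cases the assumptions force $\gamma\to0$. For the first claim, let $\mathcal L_s(\lambda')$ tend to $\mathcal L^*$ in (3).

For the second, fix a deterministic $\lambda'$ with $\mathbb E\mathcal L_s(\lambda')=(1+o(1))\mathcal R^*$. Let $\Omega$ be the intersection of the event in Theorem 1 with $\{\mathcal L_s(\lambda')\le\gamma^{-1/2}\}$. Markov's inequality gives $\mathbb P(\Omega)\to1$, and $\vartheta(\lambda')\le2\gamma^{1/4}$ on $\Omega$. Integrate (3) over $\Omega$ and apply Jensen's inequality. ∎

**Proof of Corollary 2.** The symmetric part of $M+S_\lambda$ is at least $\mu I$, so $\|(M+S_\lambda)^{-1}\|_2\le1/\mu$. A nonzero eigenvalue $\theta$ of $H_\lambda^*$ satisfies $Mx=\theta(M+S_\lambda)x$ for some complex $x\ne0$. Hence $\theta=\alpha/(\alpha+\alpha')$, where $\alpha=\bar x^\top Mx$ has positive real part and $\alpha'=\bar x^\top S_\lambda x\ge0$. Thus $|\theta|\le1$. ∎

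### A.5. Proof of Theorem 2

Apply Lemma 1 with $F=F_G$, and apply (6) to the residual projection of $X_s$. We have $\|v_\lambda\|^2\le w\mathcal L_G(\lambda)$ and $\varepsilon^\top v_\lambda=(\check\beta-\beta)^\top G(\widetilde\beta_\lambda-\beta)$. With $U_0=(\check\beta-\beta)^\top G(\check\beta-\beta)$, which does not depend on $\lambda$,
$$
\mathcal U_G-U_0-\mathcal L_G=-2(\varepsilon^\top v_\lambda-\operatorname{Tr}_mB_\lambda)+2(\hat\sigma^2-1)\operatorname{Tr}_mB_\lambda .
$$
Lemma 1 gives $|\operatorname{Tr}_mB_\lambda|\le10\sqrt d\,\|v_\lambda\|$, and (6) gives $|\hat\sigma^2-1|\le5\sqrt{m/d}$. The right side is therefore at most $(14+100)\sqrt{mw\mathcal L_G}$ in absolute value. If $\mathcal U_G(\lambda)\le\mathcal U_G(\lambda')$, then
$$
\mathcal L_G(\lambda)-\mathcal L_G(\lambda')\le114\sqrt{mw}\,\Big(\sqrt{\mathcal L_G(\lambda)}+\sqrt{\mathcal L_G(\lambda')}\Big).
$$
Factoring the left side proves (4). ∎

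### A.6. Proof of Theorem 3

*Construction.* Choose $\varphi\in(0,\pi/4)$ with $\cot\varphi=300J+1$. Let $\Gamma_0$ be $-\frac12$ times the planar rotation by $\varphi$. With $P=1_31_3^\top/3$, put
$$
\Gamma_1=P\otimes\Gamma_0+(I_3-P)\otimes(3I_2-\Gamma_0)/2 .
$$
The diagonal blocks of $\Gamma_1$ equal $I_2$. Its other blocks equal $(\Gamma_0-I_2)/2$, whose entries have magnitude at most $3/4$. Using $J$ copies of $\Gamma_1$, set
$$
\Gamma=\operatorname{diag}(\Gamma_1,\dots,\Gamma_1,I_{d_0}),\qquad X=\Gamma\otimes1_r,\qquad S_1=\tfrac r2\operatorname{diag}(4I_6,\dots,4^JI_6,0_{d_0}).
$$
The core-elements rule gives $X^*=I_d\otimes1_r$, so $N=rd$ and $M=r\Gamma$. The matrix $O=X^*/\sqrt r$ has orthonormal columns, and
$$
H_\lambda^*=O\,\Gamma(\Gamma+\lambda S_1/r)^{-1}O^\top,\qquad z:=O^\top\varepsilon\sim N(0,I_d).
$$

In these coordinates, block $j$ splits into three fixed orthogonal planes. On each plane the hat matrix acts as multiplication by a complex number. With $u=4^j\lambda$, the multipliers are
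$$
\theta(u)=\frac1{1-ue^{-\mathrm i\varphi}},\qquad\theta'(u)=\frac{3+e^{\mathrm i\varphi}/2}{3+e^{\mathrm i\varphi}/2+u}.
$$
The first occurs on one plane, which we call critical, and the second on the other two. They satisfy
$$
|\theta|\le\min\Big(\frac1{\sin\varphi},\frac1{|1-u|}\Big),\qquad|\theta'|\le\min(1,4/u).\tag{15}
$$
Moreover, $\operatorname{Re}\theta'>0$ always, and $\operatorname{Re}\theta>0$ for $u\le1$.

Let $u_0=1/(\cos\varphi-\sin\varphi)$. Then $\operatorname{Re}\theta(u_0)=-150J$, and $|\operatorname{Im}\theta|\le-\operatorname{Re}\theta$ for $u\ge u_0$. Also $\theta(u)\to0$ as $u\to\infty$. By continuity, for each $j\le J$ there is $u_j\ge u_0$ with
$$
\operatorname{Re}\theta(u_j)=-150j,\qquad|\theta(u_j)|^2\le2(150j)^2 .
$$
By (15), $1<u_j\le2$, so $\lambda_j=4^{-j}u_j\in\Lambda$. These facts prove (a).

We have $|T|/N=O(J/r)$, and the ratio in (ii) is at most $d/N=1/r$. The unpenalized coordinates contribute the same $\chi^2_{d_0}$ variable to $\ell$ at every $\lambda$. By (15), the remaining contribution at $\lambda=1$ has bounded expectation. This proves the first part of (c) and, with Proposition 1, part (b).

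*Reduction of the score.* Put $U=\ell-2g+2T$. Uniformly in $\lambda$, we have $T=O(J^2)$, $a=O(J^{-4})$, and $U=O_P(J^3)$. Also $W/N-1=O_P(J^{-3})$. Thus (12) gives $\sup_\Lambda|\Phi-U|=o_P(1)$.

Let $U^\circ$ be $U$ without the contribution of the unpenalized coordinates, which is constant in $\lambda$. A plane with multiplier $\omega$ and noise component $x$ contributes
$$
(|\omega|^2-2\operatorname{Re}\omega)\|x\|^2+4\operatorname{Re}\omega\tag{16}
$$
to $U^\circ$.

Let $z_j$ be the noise in the $j$th critical plane. Let $Y_j$ be three plus the squared norm of the noise in block $j$, so the $Y_j$ are iid with mean $9$. Fix $\delta\in(0,1)$ and consider the following events.

1. For every $j\in[\delta J,J]$, $\sum_{l\le j}Y_l\le10j$.
2. For every $j\le J$, $\|z_j\|^2\ge\delta/J$.
3. For some $j\in[\delta J,J]$, $\|z_j\|^2\le1/(150j)$.

The first has probability tending to one by the strong law. Since $\mathbb P(\|z_j\|^2>x)=e^{-x/2}$, the second fails with probability at most $\delta/2$. By independence, the third fails with probability tending to $\delta^{1/300}$. We work on their intersection.

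*A very small score is attained.* Take $j$ from event 3. At $\lambda_j$, the $j$th critical plane contributes at most $-300j+2$. By (15), every other multiplier in block $l$ has modulus at most $\min(2,4\cdot4^{j-l})$. Its contribution (16) is therefore at most $4|\omega|(\|x\|^2+1)$. By event 1, these contributions total at most
$$
16\sum_l\min(1,4^{j-l})Y_l\le160\Big(j+\sum_{i\ge1}4^{-i}(j+i)\Big)\le288j .
$$
Thus $U^\circ(\lambda_j)\le-10j$, and so $U^\circ(\widetilde\lambda)\le-10\delta J+o_P(1)$.

*A very small score forces a large loss.* Fix any $\lambda$. By event 1 and the Cauchy–Schwarz inequality, the penalized coordinates contribute at most $\sqrt{10J\ell}$ to $g$.

Only critical planes with $u>1$ can contribute negatively to the trace. In the first such plane, $|\theta|\le\sqrt{J\ell/\delta}$ by event 2. In the later ones, (15) gives $\sum|\theta|\le\sum_{i\ge1}(4^i-1)^{-1}<\frac12$. Hence
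$$
U^\circ(\lambda)\ge-2\sqrt{10J\ell}-4\sqrt{J\ell/\delta}-2\ge-11\sqrt{J\ell/\delta}-2 .
$$
Combining the two bounds,
$$
\liminf_{J\to\infty}\ \mathbb P\big(\ell(\widetilde\lambda)\ge\delta^3J/2\big)\ge1-\delta/2-\delta^{1/300}.
$$
Since $\delta$ is arbitrary, (c) follows. ∎

### A.7. Proof of Proposition 2

We embed a sparse normal means problem and use the standard packing argument (Tsybakov 2009). Take $X=X^*=I_d\otimes1_r$. The sufficient statistic has law $N(\sqrt r\beta,I_d)$. Split its coordinates into $g=k/2$ groups of size $J$, and give each group the two penalties $r\operatorname{diag}(Q^j)$ and $r\operatorname{diag}(Q^{-j})$, $j\le J$.

With parameters $(Q^{-j_0-1/2},Q^{j_0-1/2})$, coordinate $j$ of a group is multiplied by
$$
(1+Q^{j-j_0-1/2}+Q^{j_0-j-1/2})^{-1}\longrightarrow\mathbf 1\{j=j_0\}\qquad(Q\to\infty).
$$
Consider the $J^g$ mean vectors that have one nonzero coordinate per group, equal to $\frac12\sqrt{\log J}$. For $Q$ large, each has $N\mathcal R^*\le2g=k$.

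At most $2^gJ^{g/2}$ of these vectors differ from a given one in fewer than $g/2$ groups. Greedy selection therefore gives at least $(\sqrt J/2)^g$ vectors with pairwise squared distances at least $g\log J/4$. Each corresponding law has Kullback–Leibler divergence $g\log J/8$ from $N(0,I_d)$. By Fano's inequality, every test among them has average error probability at least
$$
1-\frac{g\log J/8+\log2}{g(\frac12\log J-\log2)}\ge\frac12,
$$
because $J\ge2^{12}$. Apply this to the test that selects the vector nearest to a given estimator. An error forces a squared estimation error of at least $g\log J/16=k\log J/32$. Dividing by $N$ completes the proof. ∎

## References

Arlot, S., and Bach, F. (2009), "Data-Driven Calibration of Linear Estimators with Minimal Penalties," arXiv:0909.1884.

Balcan, M.-F., Khodak, M., Sharma, D., and Talwalkar, A. (2022), "Provably Tuning the ElasticNet Across Instances," in *Advances in Neural Information Processing Systems* (Vol. 35).

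Baraud, Y., Giraud, C., and Huet, S. (2014), "Estimator Selection in the Gaussian Setting," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 50, 1092–1119.

Bellec, P. C. (2018), "Optimal Bounds for Aggregation of Affine Estimators," *The Annals of Statistics*, 46, 30–59.

Bellec, P. C., and Yang, D. (2019), "The Cost-Free Nature of Optimally Tuning Tikhonov Regularizers and Other Ordered Smoothers," arXiv:1905.12517.

Cauchois, M., Ali, A., and Duchi, J. (2021), "A Comment and Erratum on 'Excess Optimism: How Biased Is the Apparent Error of an Estimator Tuned by SURE?'," arXiv:2112.14353.

Craven, P., and Wahba, G. (1978), "Smoothing Noisy Data with Spline Functions," *Numerische Mathematik*, 31, 377–403.

Eldar, Y. C. (2009), "Generalized SURE for Exponential Families: Applications to Regularization," *IEEE Transactions on Signal Processing*, 57, 471–481.

Goldberg, P. W., and Jerrum, M. R. (1995), "Bounding the Vapnik–Chervonenkis Dimension of Concept Classes Parameterized by Real Numbers," *Machine Learning*, 18, 131–148.

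Golub, G. H., Heath, M., and Wahba, G. (1979), "Generalized Cross-Validation as a Method for Choosing a Good Ridge Parameter," *Technometrics*, 21, 215–223.

Kim, H., and Huo, X. (2014), "Asymptotic Optimality of a Multivariate Version of the Generalized Cross Validation in Adaptive Smoothing Splines," *Electronic Journal of Statistics*, 8, 159–183.

Kneip, A. (1994), "Ordered Linear Smoothers," *The Annals of Statistics*, 22, 835–866.

Li, K.-C. (1986), "Asymptotic Optimality of $C_L$ and Generalized Cross-Validation in Ridge Regression with Application to Spline Smoothing," *The Annals of Statistics*, 14, 1101–1112.

——— (1987), "Asymptotic Optimality for $C_p$, $C_L$, Cross-Validation and Generalized Cross-Validation: Discrete Index Set," *The Annals of Statistics*, 15, 958–975.

Li, M., Zhang, J., and Meng, C. (2024), "Nonparametric Additive Models for Billion Observations," *Journal of Computational and Graphical Statistics*, DOI: 10.1080/10618600.2024.2319684.

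Mallows, C. (1973), "Some Comments on $C_p$," *Technometrics*, 15, 661–675.

Rudelson, M., and Vershynin, R. (2013), "Hanson–Wright Inequality and Sub-Gaussian Concentration," *Electronic Communications in Probability*, 18, no. 82.

Sugiyama, M., and Ogawa, H. (2001), "Subspace Information Criterion for Model Selection," *Neural Computation*, 13, 1863–1889.

Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, New York: Springer.

Warren, H. E. (1968), "Lower Bounds for Approximation by Nonlinear Manifolds," *Transactions of the American Mathematical Society*, 133, 167–178.

Weyl, H. (1949), "Inequalities Between the Two Kinds of Eigenvalues of a Linear Transformation," *Proceedings of the National Academy of Sciences*, 35, 408–411.

Wood, S. N. (2017), *Generalized Additive Models: An Introduction with R* (2nd ed.), Chapman and Hall/CRC.
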